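# Linear Stochastic Stabilizers: Global for the Brockett Integrator, Local for Driftless Systems of Step Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the Brockett integrator is made globally asymptotically stable in probability by a *linear* state feedback with constant gains and one Wiener process. More generally, every smooth driftless system with $n$ states and $m<n$ independent inputs, which is of step two at the origin, is locally stabilized by a linear law with $2(n-m)-1$ Wiener processes. Two lower bounds are also derived. A linear stabilizer needs at least $n/m-1$ Wiener processes. For $n=m+1$, no smooth law whose linearization satisfies a generic nonresonance condition improves on the order of the worst-case expected cubic cost attained by the linear laws.

## 1. Introduction

This paper studies how simple a time-invariant stochastic stabilizer of a nonholonomic system can be. The systems have the form
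$$\dot x=g(x)u=\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^n,\quad m<n, \tag{1}$$
where the $g_i$ are smooth and $g_1(0),\dots,g_m(0)$ are linearly independent.

Such systems have no continuous time-invariant deterministic stabilizer [2], although time-varying stabilizers exist under the Lie rank condition [3]. Nishimura, Tanaka, Wakasa and Yamashita [1] added one white noise to the input and proposed a continuous global stabilizer for the Brockett integrator. Their law combines a nonlinear diffusion coefficient, a pre-feedback against the Wong–Zakai correction, and a Sontag-type formula for a non-polynomial Lyapunov function. This Lyapunov design was developed in [4, 5]. Noises whose limits carry an additional Lie-bracket drift were used in [6, 7]. A form of exponential stability was obtained for the Brockett integrator in [8], with two Wiener processes and a nonsmooth analysis. Recently, Elamvazhuthi [9] gave elementary smooth laws for systems that are fully actuated near the target, and identified local stability as the difficulty in the nonholonomic case. To the present author's knowledge, no constant-gain linear law driven by ordinary Wiener processes has been shown to stabilize a system (1), even locally.

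In this paper, the laws
$$u\,dt=v(x)\,dt+\sum_{j=1}^d B_j(x)\circ dw_j \tag{2}$$
are considered, where the $w_j$ are independent standard Wiener processes and $\circ$ denotes the Stratonovich integral. A law is called *smooth* if $v$ and the $B_j$ are $C^\infty$ and vanish at $0$. It is called *linear* if they are linear maps. Linear laws are shown to suffice locally for all systems of step two, and globally for the Brockett integrator.

Section 1.1 explains the mechanism, and Section 2 prepares two probabilistic lemmas. Section 3.1 treats general systems of step two, and Section 3.2 proves the global result. Section 4 gives the lower bounds, and Section 5 lists what remains open.

Vector fields act on functions as Lie derivatives, and $[g_i,g_k]=g_ig_k-g_kg_i$. The span of the $g_i(0)$ is denoted by $\Delta$. The system is *of step two at the origin* if $\Delta$ and the vectors $[g_i,g_k](0)$ span $\mathbb R^n$. The letters $c,C$ denote positive constants that may change from line to line. The symbol $O_k$ denotes a quantity bounded by $C|x|^k$ near $0$.

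### 1.1 Motivation

For the Brockett integrator
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_2u_1-x_1u_2, \tag{3}$$
the proposed law is
$$\boxed{\,u_1\,dt=-x_1\,dt+\varepsilon x_2\circ dw,\qquad u_2=x_3-x_2.\,} \tag{4}$$

If $\varepsilon=0$, the line $\{x_1=0,\ x_2=x_3\}$ consists of equilibria, and $H=x_3e^{-x_1}$ is conserved. If $\varepsilon>0$, the noise pushes the state off this line, and the drift returns it to a slightly different point. On the line, $H$ has zero diffusion coefficient and drift $-\varepsilon^2H^3/2$. Linear gains thus produce a cubic restoring force, which suggests decay like $t^{-1/2}$.

Two difficulties remain. When $n-m>1$, the construction below gives such a force along one direction only, so the other directions must be fed into it. Also, the picture fails far from the origin, where the closed loop has quadratic coefficients and even non-explosion needs proof.

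**Remark 1.** Several known ideas are used. The description of noise-induced drift along a manifold of equilibria by second derivatives of the limit map is due to Katzenberger [11]. Adding a cross term to a Lyapunov function to exploit a conservative coupling is familiar from hypocoercivity [12]. Scaling at infinity is used for noise-induced stabilization in [13]. The passage from local to global stability follows the scheme of Khasminskii [10]. The forms needed here are proved below.

## 2. Preliminary Discussion

For a smooth law, let $X=gv$ and $\sigma_j=gB_j$. The closed loop and its generator are
$$dx=X\,dt+\sum_j\sigma_j\circ dw_j,\qquad \mathcal L=X+\frac12\sum_j\sigma_j^2 .$$
There is a unique strong Markov solution up to an explosion time $\zeta$. Let $\tau_\rho$ be its first exit time from $\{|x|<\rho\}$, and define
$$\pi(x_0)=\mathbb P_{x_0}\{\zeta=\infty,\ x(t)\to0\},\qquad J_\rho(x_0)=\mathbb E_{x_0}\int_0^{\tau_\rho}|x(t)|^3dt .$$

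**Definition 1** ([10]). The origin is *stable in probability* if $\mathbb P_{x_0}\{\tau_\rho<\infty\}\to0$ as $x_0\to0$, for every $\rho>0$. A stable origin is *locally asymptotically stable in probability* if $\pi(x_0)\to1$ as $x_0\to0$. It is *globally asymptotically stable in probability* if $\pi\equiv1$.

### 2.1 Stochastic Lyapunov Estimates

**Lemma 1.** *Suppose that smooth functions $W,Y\ge0$ satisfy, on a ball $|x|\le\rho\le1$,*
$$c|x|^4\le W\le C|x|^2,\qquad \mathcal LW\le-c|x|^4, \tag{5}$$
$$c|x|^2\le W+Y\le C|x|^2,\qquad \mathcal LY\le-Y+CW. \tag{6}$$
*Then the origin is locally asymptotically stable in probability. Moreover, for $|x_0|<\rho$,*
$$\mathbb E_{x_0}\big[|x(t)|^2;\ t<\tau_\rho\big]\le\frac{C|x_0|^2}{1+|x_0|^2t},\qquad J_\rho(x_0)\le C|x_0|. \tag{7}$$

*Proof.* Write $\tau=\tau_\rho$ and $r=|x_0|$. The process $W(x(t\wedge\tau))$ is a nonnegative supermartingale. Hence $\mathbb P\{\tau_{\rho'}<\infty\}\le Cr^2/\rho'^4$ for $r<\rho'\le\rho$. On $\{\tau=\infty\}$, almost surely $W(x(t))$ converges and $\int_0^\infty|x|^4dt<\infty$. The limit of $W$ is then $0$, so $x(t)\to0$. This proves the first assertion.

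Since $\mathcal LW\le-cW^2$,
$$(\partial_t+\mathcal L)(t^2W)\le2tW-ct^2W^2\le1/c .$$
Dynkin's formula gives
$$\mathbb E[W(x(t));\,t<\tau]\le\min\Big\{W(x_0),\frac1{ct}\Big\}\le \frac{Cr^2}{1+r^2t}.$$
Next, $(\partial_t+\mathcal L)(e^tY)\le Ce^tW$. Therefore
$$\mathbb E[Y(x(t));\,t<\tau]\le Cr^2e^{-t}+C\int_0^te^{-(t-s)}\frac{r^2\,ds}{1+r^2s}\le\frac{Cr^2}{1+r^2t},$$
where $1+r^2t\le(1+r^2s)(1+t-s)$ was used. The first estimate in (7) follows.

Finally, for $b>0$, concavity of the square root gives
$$\mathcal L\sqrt{W+b}\le-\frac{c|x|^4}{\sqrt{C|x|^2+b}} .$$
Dynkin's formula and the limit $b\downarrow0$ give the second estimate. ∎

### 2.2 A Zero–One Law

The next lemma does not presuppose non-explosion.

**Lemma 2.** *If $\inf_{x\in\mathbb R^n}\pi(x)>0$, then $\pi\equiv1$.*

*Proof.* Let $A=\{\zeta=\infty,\ x(t)\to0\}$ and $T_k=k\wedge\tau_k$. Then $T_k<\zeta$ and $T_k\uparrow\zeta$, so $A$ belongs to the $\sigma$-field generated by all the $\mathcal F_{T_k}$. By the strong Markov property,
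$$\mathbb P(A\mid\mathcal F_{T_k})=\pi(x(T_k))\ge\inf\pi>0.$$
By Lévy's martingale convergence theorem, the left side tends to $\mathbf 1_A$ almost surely. Thus $\mathbf 1_A=1$ almost surely. ∎

## 3. Linear Stochastic Stabilization for Deterministic Systems

### 3.1 Sufficient Condition for Linear Stochastic Stabilizers

**Theorem 1.** *Let (1) be of step two at the origin, and let $N=n-m$. There is a linear law with $2N-1$ Wiener processes for which the origin is locally asymptotically stable in probability and (7) holds for some $\rho>0$. In particular, one Wiener process suffices if $n=m+1$.*

*Proof.* **Step 1: coordinates and drift.** Choose $N$ brackets $[g_{i_p},g_{k_p}](0)$, $1\le p\le N$, that form a basis of $\mathbb R^n/\Delta$. Label the inputs so that $(i_1,k_1)=(1,2)$. Let $\xi=(\xi_1,\dots,\xi_N)$ be the dual basis of linear forms vanishing on $\Delta$, and put
$$F_{ik}=\xi\big([g_i,g_k](0)\big)\in\mathbb R^N .$$
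Thus $F_{i_pk_p}=e_p$, the $p$th unit vector.

It may be assumed that
$$g_2g_1\xi_1(0)<0. \tag{8}$$
Indeed, $g_1g_2\xi_1(0)-g_2g_1\xi_1(0)=1$. If (8) fails, then $g_1g_2\xi_1(0)>0$. Exchanging the labels $1,2$ changes the sign of $\xi_1$ and gives (8).

Take linear forms $y_i^0$ with $y_i^0(g_k(0))=\delta_{ik}$. For a real parameter $\lambda$, set
$$y_2=y_2^0-\lambda\xi_1,\qquad y_i=y_i^0\quad(i\ne2).$$
Then $(y,\xi)$ are linear coordinates, and $E_{ik}:=g_iy_k=\delta_{ik}+O_1$. Let $\nu$ be the vector with $y(\nu)=0$ and $\xi(\nu)=e_1$. It has the form $\nu^0+\lambda g_2(0)$, with $\nu^0$ independent of $\lambda$. Define
$$\mu=-\sum_{k=2}^m\frac{k}{k+1}\,(\partial_\nu E_{1k})(0)\,(F_{1k})_1 .$$
Here $(\partial_\nu E_{1k})(0)=y_k(Dg_1(0)\nu)$. This is affine in $\lambda$ for $k\ge3$. For $k=2$ it is quadratic, with leading coefficient $-g_2g_1\xi_1(0)$. So $\mu$ is a quadratic polynomial in $\lambda$ with leading coefficient $\frac23g_2g_1\xi_1(0)<0$. Fix $\lambda$ so that $\mu<0$.

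The deterministic part of the law is $v_i=-i\,y_i$, that is,
$$X=-\sum_{i=1}^m i\,y_i\,g_i .$$
This field vanishes on $M=\{y=0\}$. In the rest of the proof, the equivalent norm $|x|^2=|y|^2+|\xi|^2$ is used.

**Step 2: an approximate first integral.** There is a polynomial map $\eta:\mathbb R^n\to\mathbb R^N$ such that
$$\eta=\xi+O_2,\qquad \eta=\xi\ \text{ on }M,\qquad X\eta=O_4. \tag{9}$$
To construct it, start from $\eta=\xi$, for which $X\eta=O_2$. Every Taylor term of $X\eta$ contains a factor $y_i$, because $X$ vanishes on $M$. The linear part $-\sum i\,y_i\partial_{y_i}$ of $X$ multiplies $y^\alpha\xi^\beta$ by $-\sum i\alpha_i$, which is nonzero for $\alpha\ne0$. Hence the terms of degree two, and then those of degree three, can be removed by adding such monomials to $\eta$.

Put $\Gamma_{ik}=g_ig_k\eta$. Apply $g_i$ to the relation $\sum_k k\,y_k\,g_k\eta=O_4$ and restrict to $M$. Since the matrix $(kE_{ik})$ is invertible near $0$,
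$$g_k\eta=O_3\quad\text{on }M. \tag{10}$$
Applying $g_ig_l$ instead, and using (10), gives
$$\sum_k k\,\big(E_{lk}\Gamma_{ik}+E_{ik}\Gamma_{lk}\big)=O_2\quad\text{on }M. \tag{11}$$
At the origin, (11) reads $l\,\Gamma_{il}+i\,\Gamma_{li}=0$. Also $\Gamma_{il}(0)-\Gamma_{li}(0)=F_{il}$. Therefore
$$\Gamma_{il}(0)=\frac{i}{i+l}F_{il}. \tag{12}$$
With $i=l=1$, equations (11) and (12) yield
$$\Gamma_{11}=-\sum_{k\ge2}\frac{k}{k+1}E_{1k}F_{1k}+O_2\quad\text{on }M .$$
In particular, the first component satisfies
$$\big(\Gamma_{11}(s\nu)\big)_1=\mu s+O(s^2). \tag{13}$$

**Step 3: the noise fields.** Let $h=\sum_ib_i(\xi)g_i$, with linear forms $b_i$. Then $h\eta=O_2$, and
$$h^2\eta=\sum_{i,k}b_ib_k\Gamma_{ik}+\sum_{i,k}b_i\,(g_ib_k)\,g_k\eta .$$
Both $g_ib_k$ and $g_k\eta$ are $O_1$. By (12),
$$h^2\eta=\sum_{i<k}\frac{i-k}{i+k}\,b_ib_kF_{ik}+O_3. \tag{14}$$
On $M$, (10) gives the sharper statements
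$$h\eta=O_4,\qquad h^2\eta=\sum_{i,k}b_ib_k\Gamma_{ik}+O_5. \tag{15}$$

For $\delta>0$ and $2\le p\le N$, define
$$h_1=\xi_1g_1,\qquad h_p=\delta\,\xi_p(g_1-3g_2),\qquad \tilde h_p=\delta\Big(\xi_p\,g_{i_p}-\frac{i_p+k_p}{i_p-k_p}\,\xi_1\,g_{k_p}\Big).$$
Let $\mathcal S$ be the sum of the squares of these $2N-1$ fields. The noise fields of the law are these fields multiplied by $\varepsilon>0$. The law is then linear, and
$$\mathcal L=X+\frac{\varepsilon^2}{2}\mathcal S .$$
Write $\xi=(\xi_1,\xi')$. By (14),
$$\mathcal S\eta=Q(\xi)+O_3,\qquad Q(\xi)=\delta^2\big(|\xi'|^2,\ -\xi_1\xi'\big).$$
Note that $\xi\cdot Q(\xi)=0$. The quadratic drift $Q$ preserves $|\xi|$ and moves the state toward the $\xi_1$-axis, where (13) acts.

**Step 4: the Lyapunov function.** Because $\xi\cdot Q(\xi)=0$, the function
$$\mathcal S\big(\tfrac12|\eta|^2\big)=\eta\cdot\mathcal S\eta+\sum_h|h\eta|^2$$
is $O_4$. Its quartic part on $M$ has the form $R=R_0+\delta^2R_1$, where $R_0$ comes from $h_1$ and neither $R_0$ nor $R_1$ depends on $\delta$. By (13) and (15), $R_0(\pm e_1)=\mu<0$. Fix $\delta$ so small that $R(\pm e_1)<0$.

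The chain rule also gives
$$\mathcal S(\eta_1|\eta|^2)=Q_1|\xi|^2+2\xi_1\,\xi\cdot Q+O_5=\delta^2|\xi'|^2|\xi|^2+O_5 .$$
On the unit sphere of $\mathbb R^N$, the form $R$ is negative near $\pm e_1$, and $|\xi'|$ is bounded below elsewhere. Hence $R-\kappa\delta^2|\xi'|^2|\xi|^2$ is negative definite for some $\kappa>0$. Put
$$V=\tfrac12|\eta|^2-\kappa\,\eta_1|\eta|^2 .$$
Then $XV=O_5$ by (9). Also $\mathcal SV=O_4$, and its quartic part is negative definite on $M$. Consequently
$$\mathcal SV\le-c|x|^4+C|y||x|^3+O_5 .$$

For $U=|y|^2|x|^2$, one has $XU\le-2|y|^2|x|^2+O_5$ and $\mathcal SU=O_4$. Let $W=V+\varepsilon U$. With constants independent of $\varepsilon\le1$, Young's inequality gives
$$\begin{aligned}\mathcal LW&\le-c\varepsilon^2|x|^4+C\varepsilon^2|y||x|^3-2\varepsilon|y|^2|x|^2+C\varepsilon^3|x|^4+O_5\\&\le(-c\varepsilon^2+C\varepsilon^3)|x|^4+O_5 .\end{aligned}$$
Near $0$, one has $W\ge\frac14|\eta|^2+\varepsilon|y|^4$, and $|x|$ is comparable to $|y|+|\eta|$. Thus, for each sufficiently small $\varepsilon$, (5) holds on a small ball.

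Finally, let $Y=|y|^2$. Near $0$, $XY\le-\frac32Y$ and $\mathcal SY\le C(Y+|\eta|^2)$. So (6) also holds for small $\varepsilon$, and Lemma 1 applies. ∎

### 3.2 Case Study: Global Linear Stabilizer for the Brockett Integrator

The closed loop (3)–(4) is
$$dx_1=-x_1dt+\varepsilon x_2\,dw,\qquad dx_2=(x_3-x_2)\,dt,\qquad dx_3=-x_1x_3\,dt+\varepsilon x_2^2\,dw. \tag{16}$$
The noise field is $\sigma=\varepsilon x_2Z$, where $Z=\partial_1+x_2\partial_3$. Since $Zx_2=0$, the Wong–Zakai correction vanishes, so (16) has the same Itô and Stratonovich forms. The generator is $\mathcal L=X+\frac12\varepsilon^2x_2^2Z^2$.

Throughout this subsection, $\varepsilon>0$ is arbitrary. First, Lemma 3 gives local stability. Second, Lemma 4 shows that certain open sets are reached with uniformly positive probability. Third, Lemma 5 controls two unbounded regions around the $x_1$-axis. Theorem 2 then combines them by scaling.

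**Lemma 3.** *The system (16) satisfies the hypotheses of Lemma 1.*

*Proof.* Let $H=x_3e^{-x_1}$ and $D=x_3-x_2$. Then
$$XH=0,\qquad \sigma H=-\varepsilon x_2De^{-x_1},\qquad \sigma^2H=\varepsilon^2x_2^2(D-x_2)e^{-x_1}.$$
Direct calculation gives
$$\begin{aligned}
\mathcal LH^2&=\varepsilon^2e^{-2x_1}x_2^2(2D^2-x_2^2),\\
\mathcal LD^2&=-2D^2-2Dx_1(x_2+D)+\varepsilon^2x_2^4,\\
\mathcal L(x_1^2x_2^2)&=-2x_1^2x_2^2+2x_1^2x_2D+\varepsilon^2x_2^4,\\
\mathcal Lx_1^4&=-4x_1^4+6\varepsilon^2x_1^2x_2^2 .
\end{aligned}$$
For $W=4H^2+D^2+x_1^2x_2^2+x_1^4/(6\varepsilon^2)$, it follows that
$$\mathcal LW=-2\varepsilon^2x_2^4-D^2-(D+x_1x_2)^2-\frac{2x_1^4}{3\varepsilon^2}+O_1\cdot(x_1^4+x_2^4+D^2).$$
Also $W\ge c(x_1^4+x_2^2+x_3^2)$ near $0$. Hence (5) holds. The function $Y=x_1^2$ satisfies $\mathcal LY=-2Y+\varepsilon^2x_2^2$, which gives (6). ∎

To study large states, consider for $0\le\theta\le1$ the systems
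$$dz_1=-\theta z_1dt+\varepsilon z_2\,dw,\qquad dz_2=(z_3-\theta z_2)\,dt,\qquad dz_3=-z_1z_3\,dt+\varepsilon z_2^2\,dw. \tag{17}$$
The case $\theta=1$ is (16). If $x$ solves (16) and $R\ge1$, then
$$z(t)=\big(R^{-2}x_1,\ R^{-3}x_2,\ R^{-5}x_3\big)(t/R^2) \tag{18}$$
solves (17) with $\theta=R^{-2}$ and the Wiener process $R\,w(t/R^2)$. On $\{x_1>0\}$, define
$$p=x_2x_1^{-3/2},\qquad q=x_3x_1^{-5/2},\qquad G=(p+q)^2+\tfrac12q^2 .$$
These functions are invariant under the dilation in (18).

**Lemma 4.**

(a) *For (16), $\inf_K\pi>0$ for every compact set $K$.*

(b) *Let $\Sigma$ be the boundary of the cube $[-1,1]^3$ with the open face $\{z_1=-1,\ |z_2|<1,\ |z_3|<1\}$ removed. For each $\delta>0$, there are $\theta_0,\pi_1>0$ with the following property. If $\theta\le\theta_0$ and $z(0)\in\Sigma$, the solution of (17) reaches $\{z_1>\frac12,\ G<\delta/4\}$ before explosion with probability at least $\pi_1$.*

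*Proof.* This is a support argument in the sense of [16], made elementary by the Doss–Sussmann transformation [14, 15]. Put $\alpha=z_1-\varepsilon z_2w$ and $\beta=z_3-\varepsilon z_2^2w$. Then (17) is equivalent to
$$\dot z_2=z_3-\theta z_2,\qquad \dot\alpha=-\theta z_1-\varepsilon w\dot z_2,\qquad \dot\beta=-z_1z_3-2\varepsilon wz_2\dot z_2 .$$
This is an ordinary differential equation whose right side is polynomial in $(\alpha,z_2,\beta,w,\theta)$. It defines a solution for every continuous path $w$ with $w(0)=0$.

Call an open set $U$ *accessible* from $(z(0),\theta)$ if, for some $T\ge0$ and some path, the solution exists on $[0,T]$ and $z(T)\in U$. For fixed $T$, this condition is open in $(z(0),\theta,w)$. Wiener measure charges every uniform neighborhood of a path. So if $U$ is accessible from every point of a compact set of pairs $(z(0),\theta)$, a finite cover shows that the probability of reaching $U$ is bounded below on a neighborhood of that set.

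Two kinds of paths are used, and they may be concatenated.

- A constant path makes the state follow the drift. If $z_2=0\ne z_3$, this makes $z_2$ nonzero at once.
- Suppose $z_2\ne0$, and let $w$ change linearly by $s/(\varepsilon z_2)$ in a short time. Then $(\alpha,z_2,\beta)$ hardly moves, so the state ends arbitrarily close to $z+s(1,0,z_2)$.

(a) Let $\theta=1$. By Lemma 3, there is an open neighborhood $U$ of $0$ on which $\pi\ge\frac12$. The plane $z_3=0$ is invariant under the drift, and the drift flow on it converges to $0$. Hence $U$ is accessible from an open set containing this plane. From any point off the plane, first make $z_2\ne0$ and then take $s=-z_3/z_2$. So $U$ is accessible from every point, and the strong Markov property gives (a).

(b) Let $\theta=0$. If $(z_2,z_3)\ne0$, first make $z_2\ne0$ and then take $s$ large. Along $z+s(1,0,z_2)$, one has $z_1\to\infty$, $p\to0$ and $q\to0$ as $s\to+\infty$. The target is therefore accessible. The only remaining point of $\Sigma$ is $(1,0,0)$, which lies in the target. Compactness of $\Sigma\times\{0\}$ gives (b). ∎

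**Lemma 5.** *There are $\delta>0$ and $a\ge1$ such that the following statements hold for (16) and the regions*
$$T_+=\{x_1>a,\ G<\delta\},\qquad T_-=\{x_1<-1,\ |x_2|<|x_1|^{3/2},\ |x_3|<|x_1|^{5/2}\}.$$

(a) *A solution starting in $T_+$ or $T_-$ almost surely leaves that region at a finite time before explosion.*

(b) *A solution starting in $T_+\cap\{G<\delta/4\}$ reaches the compact set $K_+=\{x_1=a,\ G\le\delta\}$ with probability at least $\frac12$.*

*Proof.* (a) This holds for any $\delta>0$ and $a\ge1$. In either region, $\mathcal L|x_1|=-|x_1|\le-1$. Thus $|x_1(t)|+t$ is a nonnegative local supermartingale up to exit or explosion, and is almost surely bounded on that time interval. In both regions, a bound on $|x_1|$ bounds the whole state. Exit therefore occurs at a finite time, before explosion.

(b) The drift satisfies
$$Xp=\tfrac12p+x_1q,\qquad Xq=\tfrac52q-x_1q .$$
Since $G$ is a positive definite form in $(p,q)$,
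$$XG=-x_1q^2+(p+q)(p+5q)+\tfrac52q^2\le-x_1q^2+CG .$$
For the noise,
$$x_1Zp=-\tfrac32p,\qquad x_1Zq=p-\tfrac52q,\qquad x_1^2Z^2p=\tfrac{15}4p,\qquad x_1^2Z^2q=-5p+\tfrac{35}4q .$$
So $x_1^2Z^2G$ is a quadratic form in $(p,q)$. Its value at $q=0$ is $\frac12p^2-\frac52p^2+p^2=-p^2$. Write it as $-p^2+q\,\ell(p,q)$, with $\ell$ linear. Since $x_2^2=x_1^3p^2$,
$$\mathcal LG\le-x_1\Big(q^2+\frac{\varepsilon^2}2p^4-\frac{\varepsilon^2}2p^2q\,\ell\Big)+CG .$$
Now $|p^2q\,\ell|\le\frac12|\ell|(p^4+q^2)$, and $p^4+q^2\ge cG^2$ for small $G$. Hence there are $\delta,C_1>0$ such that
$$\mathcal LG\le-c\,x_1G^2+CG\le \frac{C_1}{x_1}\qquad\text{whenever } x_1>0,\ G\le\delta .$$

On the other hand,
$$\mathcal L\frac1{x_1}=\frac1{x_1}+\frac{\varepsilon^2x_2^2}{x_1^3}\ge\frac1{x_1}.$$
Take $a=\max\{1,4C_1/\delta\}$ and
$$\Phi=G+C_1\Big(\frac1a-\frac1{x_1}\Big).$$
On $\overline{T_+}$, this function is bounded and satisfies $\Phi\ge G$ and $\mathcal L\Phi\le0$. Its initial value is below $\delta/2$. By (a) and optional stopping, exit through $\{G=\delta\}$ has probability at most $\frac12$. Every other exit point belongs to $K_+$. ∎

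**Theorem 2.** *For every $\varepsilon>0$, the linear law (4) makes the origin of the Brockett integrator (3) globally asymptotically stable in probability. In particular, from every initial state the solution exists for all time and tends to $0$ almost surely. The estimates (7) hold for some $\rho>0$, and for every $x_0\in\mathbb R^3$,*
$$\lim_{L\to\infty}\ \limsup_{t\to\infty}\ \mathbb P_{x_0}\{\sqrt t\,|x(t)|>L\}=0. \tag{19}$$

*Proof.* Local stability and (7) follow from Lemmas 1 and 3. Take $\delta,a$ from Lemma 5, and then $\theta_0,\pi_1$ from Lemma 4(b). Let
$$\|x\|=\max\{|x_1|^{1/2},|x_2|^{1/3},|x_3|^{1/5}\}.$$
Choose $R_0>1$ such that $R_0^{-2}\le\theta_0$, $R_0^2\ge2a$, and $K=\{\|x\|\le R_0\}$ contains $K_+$. By Lemma 4(a), $\pi_0:=\inf_K\pi>0$.

Let $x_0\notin K\cup T_-$, and apply (18) with $R=\|x_0\|$. Then $z(0)\in\Sigma$ and $\theta\le\theta_0$. With probability at least $\pi_1$, the solution therefore reaches a point with $x_1>R^2/2\ge a$ and $G<\delta/4$. From there it reaches $K_+\subset K$ with probability at least $\frac12$. By the strong Markov property,
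$$\pi(x_0)\ge\tfrac12\pi_0\pi_1 .$$
This bound also holds on $K$, so it holds everywhere outside $T_-$. By Lemma 5(a), it extends to $T_-$. Lemma 2 now gives $\pi\equiv1$.

To prove (19), fix $b>0$. Choose $0<r<\rho$ such that $\mathbb P_x\{\tau_\rho<\infty\}\le b$ for $|x|\le r$. The first entrance time $T$ into $\{|x|\le r\}$ is almost surely finite. Applying (7) from time $T$, together with Chebyshev's inequality, gives
$$\mathbb P\{\sqrt t\,|x(t)|>L\}\le\mathbb P\{T>t/2\}+b+C/L^2 .$$
Let $t\to\infty$, then $L\to\infty$, and then $b\to0$. ∎

**Remark 2.** The family studied in [1] is
$$\dot x_1=b_1u_1,\qquad \dot x_2=b_2u_2,\qquad \dot x_3=b_3x_2u_1-b_4x_1u_2,$$
with $b_1b_2(b_1b_4+b_2b_3)\ne0$. Theorem 1 gives a local linear stabilizer with one Wiener process for every member, including the chained system. If $b_1b_4=b_2b_3$, as in the simulation of [1], rescaling $u_1,u_2,x_3$ gives (3). Theorem 2 then provides a global one.

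## 4. Lower Bounds

### 4.1 Number of Wiener Processes

The design in [1] is restricted to one Wiener process. For linear laws, an elementary count shows that this restriction cannot be kept in general.

**Proposition 1.** *If a linear law with $d$ Wiener processes makes the origin of (1) locally asymptotically stable in probability, then $d\ge n/m-1$.*

*Proof.* If $n>m(d+1)$, the linear map $(v,B_1,\dots,B_d):\mathbb R^n\to\mathbb R^{m(d+1)}$ has a nonzero kernel. Every solution starting in this kernel is constant. Hence $\pi=0$ at points arbitrarily close to the origin. ∎

For example, the $m$-input integrator $\dot y=u$, $\dot\Xi=yu^T-uy^T$, with $\Xi$ skew-symmetric, has $n=m(m+1)/2$. The least number of Wiener processes in a local linear stabilizer lies between $(m-1)/2$ and $m(m-1)-1$. It equals one for $m=2$ and exceeds one for $m\ge4$.

### 4.2 Speed of Convergence

It is remarked in [1] that the law proposed there is not exponentially stabilizing. The next theorem shows that slow convergence is forced on a large class of laws.

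For a smooth law, write the linearized closed loop in Itô form as
$$dz=A_0z\,dt+\sum_{j=1}^d A_jz\,dw_j,$$
where
$$A_j=g(0)DB_j(0)\quad(j\ge1),\qquad A_0=g(0)Dv(0)+\frac12\sum_{j=1}^dA_j^2 .$$
All these matrices have range in $\Delta$. Let $\bar A_j$ denote their restrictions to $\Delta$.

**Definition 2.** A smooth law is *nonresonant* if $\bar A_0$ is invertible and the map
$$P\mapsto \bar A_0^TP+P\bar A_0+\sum_{j=1}^d\bar A_j^TP\bar A_j$$
is invertible on symmetric matrices.

This holds whenever the linearization on $\Delta$ is mean-square exponentially stable, as it is for the laws of Theorems 1 and 2. It fails only on a proper algebraic subset of the possible linear parts.

**Theorem 3.** *Let $n=m+1$, and apply to (1) a smooth nonresonant law with any finite number of Wiener processes. For every $\rho>0$, there are $c>0$ and a unit vector $e$ such that*
$$J_\rho(re)\ge c\,r\qquad\text{for all sufficiently small }r>0 .$$

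*Proof.* Let $\xi$ be a linear form with kernel $\Delta$. Since $g_i\xi=O_1$, one has $\mathcal L\xi=\omega+O_3$ for a quadratic form $\omega$. For every quadratic form $\chi$, one has $\mathcal L\chi=\mathcal L_0\chi+O_3$, where $\mathcal L_0$ is the generator of the linearization.

Because $\xi\circ A_j=0$ for all $j\ge0$, the identity $\mathcal L_0(\xi l)=\xi\,(l\circ A_0)$ holds for every linear form $l$. Thus $\mathcal L_0$ preserves each space in the chain
$$\mathbb R\xi^2\ \subset\ \{\xi l:\ l\text{ linear}\}\ \subset\ \{\text{quadratic forms}\}.$$
The two successive quotients are the linear forms on $\Delta$ and the quadratic forms on $\Delta$. The induced maps are $l\mapsto l\circ\bar A_0$ and the map of Definition 2. Both are invertible, so $\mathcal L_0$ is invertible modulo $\mathbb R\xi^2$. Hence there are a quadratic form $\chi$ and a number $\kappa$ with
$$\mathcal L(\xi+\chi)=\kappa\xi^2+O_3 .$$
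Replacing $(\xi,\chi)$ by $(-\xi,-\chi)$ reverses the sign of $\kappa$. It may therefore be assumed that $\kappa\ge0$.

Put $\psi=\xi+\chi-C_2|x|^4$, with $C_2$ so large that $\psi\le0$ on $|x|=\rho$. On the ball $|x|\le\rho$, one has $|\psi|\le C|x|$ and $\mathcal L\psi\ge-C|x|^3$. Dynkin's formula and Hölder's inequality give
$$\psi(x_0)\le C\big(\mathbb E[\,|x(t)|^3;\ t<\tau_\rho]\big)^{1/3}+CJ_\rho(x_0).$$
If $J_\rho(x_0)=\infty$, there is nothing to prove. Otherwise, the first term on the right tends to $0$ along some sequence $t\to\infty$, and so $\psi(x_0)\le CJ_\rho(x_0)$. Take a unit vector $e$ with $\xi(e)>0$. Then $\psi(re)\ge\frac12\xi(e)r$ for small $r$. ∎

**Corollary 1.** *Let (1) be of step two at the origin, with $n=m+1$, and let $\rho$ be sufficiently small. Among smooth nonresonant laws, the smallest possible order of $\sup_{|x_0|=r}J_\rho(x_0)$ as $r\to0$ is $r$. This order is attained by a linear law with one Wiener process, and by (4) for the Brockett integrator.*

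*Proof.* Combine Theorem 3 with the estimate (7) in Theorems 1 and 2. ∎

**Remark 3.** Under the assumptions of Theorem 3, no estimate
$$\mathbb E\big[|x(t)|^3;\ t<\tau_\rho\big]\le C|x_0|^3\big(1+|x_0|^\gamma t\big)^{-3/\gamma}$$
with $0<\gamma<2$ can hold near the origin, since it would give $J_\rho(x_0)\le C|x_0|^{3-\gamma}$. In this sense the rate $t^{-1/2}$ cannot be improved. An exponential bound $C|x_0|^3e^{-ct}$ is excluded in the same way. Nothing is asserted about resonant or nonsmooth laws.

## 5. Conclusion

Constant linear gains and one Wiener process of arbitrary positive intensity stabilize the Brockett integrator globally in probability. Linear laws with finitely many Wiener processes stabilize every system (1) of step two locally. For $n=m+1$, they attain the optimal order of the cubic cost among smooth nonresonant laws.

Three questions remain open. The first is the least number of Wiener processes, which lies between $n/m-1$ and $2(n-m)-1$. The second is which other systems, such as the chained system, admit a global linear stabilizer. The third is whether linear laws suffice beyond step two.
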